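# The VC Dimension of Conjunctive Feature Templates under Degree Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Features over a relational database are often generated from a *template*, a conjunctive query with parameters that yields one feature for each value of the parameters. The VC dimension of a linear classifier over these features grows with the database, and we determine its worst-case rate of growth. Fix a constant-free template and a finite set of degree constraints whose bounds are powers of a scale $N$. Such constraints include table sizes, fan-outs, and functional dependencies with nonempty left sides. We prove that the exponent of $N$ in the largest VC dimension is a minimum of entropy programs, one for each ordering of a hypergraph derived from the template. The theorem covers Boolean features and counting features, whose exponents can be arbitrarily far apart, and it extends to Boolean combinations of Boolean templates. The entropic bound on the number of answers to a query is its diagonal case. Under table sizes alone, a linear program gives the exponent within a factor of 8. The proof rests on two results about real matrices: an asymptotic max-flow min-cut theorem for the rank of a weighted join, and an isolation lemma for rank.

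**Keywords:** Feature engineering; VC dimension; conjunctive queries; degree constraints; entropy; matrix rank

## 1. INTRODUCTION

Kimelfeld and Ré [18] proposed that a database should use its knowledge of queries and data to help with the design of classifiers. One of their three questions asks for the VC dimension of linear classifiers over given feature queries, since this number governs how much labeled data is needed. For connected, selective conjunctive queries (CQs), they showed that it is one more than the number of inequivalent queries. Among the directions they left open are schema constraints, numerical features and richer logical operators. This paper takes up these directions for features that are generated from the data.

### 1.1 Feature Templates

A developer rarely writes a separate query for each product or city. She writes one query with a parameter, and the database supplies the values. One-hot encoding and feature crossing both work this way. The number of features then grows with the database, and it can be a poor guide to the capacity of the classifier.

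As an example, consider a store that predicts whether two customers belong to one household. For every two items $y_1,y_2$ it uses the feature "both customers bought both $y_1$ and $y_2$." With $N$ purchases, the number of features that hold for some pair of customers can be of order $N^2$. So can the number of pairs for which some feature holds. Yet the VC dimension is at most $N^{4/3}+1$, and the exponent $4/3$ is tight.

The choice between testing and counting also matters. Suppose that, for every two reference customers, the store records how many items were bought by all four people. The VC dimension is then at most $N+1$. If it records only whether such an item exists, the VC dimension can be $N^{2-o(1)}$.

In each case the VC dimension is, up to one, the rank of the matrix of feature values. Database theory has tight bounds on the *number* of answers to a CQ [2, 3, 13, 14]. The question of capacity asks for the corresponding bound on *rank*.

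### 1.2 Contributions

We consider CQ templates without constants, and constraints that bound table sizes and fan-outs by fixed powers of $N$. Functional dependencies with nonempty left sides are included.

1. We determine the exact exponent of the worst-case VC dimension for every such template and set of constraints, for both Boolean and counting features (Theorem 4.2). The template may be cyclic or disconnected, and it may have self joins.
2. We extend the result to arbitrary Boolean combinations of Boolean templates (Corollary 4.3).
3. When only table sizes are constrained, we approximate the exponent within a factor of 8 by a flow linear program (Theorem 4.4).

Like the tight bound on the number of answers, the exact formula ranges over entropy functions. We do not claim that it is computable in general.

### 1.3 Approach

An ordering of the atoms writes the feature matrix as a product of sparse matrices. High rank then forces many disjoint paths through the product, and this gives an upper bound for each ordering. The difficulty is the converse. Different orderings have different extremal databases, and disjoint paths need not give rank, because one fact influences many entries.

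We first let facts carry real weights, and prove that the best ordering determines the asymptotic rank of the powers of any fixed instance (Theorem 5.1). We then replace the weights by pairwise independent hash tests (Lemma 6.1). These tests are simple enough to be carried out by existential variables.

### 1.4 Organization

Section 2 fixes terminology, and Section 3 defines the problem. Section 4 states the results. Section 5 analyzes weighted joins, and Section 6 proves the main theorem. Sections 7 and 8 contain related work and concluding remarks. The remaining proofs are in the appendix.

## 2. PRELIMINARIES

All matrices are real, and $\log$ is to base 2.

### 2.1 Databases and Constraints

A *schema* is a finite set of relation symbols of positive arities. An *instance* is a finite set of facts over an infinite set of constants.

A *degree constraint* is a tuple $(R,A,B,\delta)$, where $A$ and $B$ are sets of positions of $R$ and $\delta\ge0$. An instance satisfies it *at scale* $N$ if every value at $A$ occurs in $R$ with at most $N^\delta$ values at $B$. If $\delta=0$, the constraint is a *functional dependency* (FD), and we require $A\neq\emptyset$. A *cardinality constraint* $|R|\le N^\delta$, with $\delta>0$, is the case where $A$ is empty and $B$ contains all positions.

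We view the body of a CQ as a set of atoms without constants. We sometimes identify an atom with its set of variables.

### 2.2 Entropy and Types

Let $P$ be a finitely supported distribution on assignments to a set of variables. We write $H_P(S)$ for the entropy of the restriction to $S$. For a set function $h$, we write $h(W\mid U)$ for $h(U\cup W)-h(U)$.

Suppose that all probabilities are multiples of $1/n$. The *type class* $T_n(P)$ consists of the sequences of $n$ assignments in which each $t$ occurs $nP(t)$ times. We regard such a sequence as one assignment whose values are $n$-tuples. The following facts are standard [8].

- **(T1)** The restriction to $S$ of a uniform member of $T_n(P)$ is uniform on a set of size $2^{nH_P(S)-O(\log n)}$. The hidden constant depends only on the size of the support of $P$.
- **(T2)** In $T_n(P)$, every value of $U$ occurs with at most $2^{nH_P(W\mid U)}$ values of $W$.

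### 2.3 Classifiers and Rank

Let the rows of a matrix $M$ be the feature vectors of finitely many entities. A *linear classifier* compares a linear combination of columns with a threshold. A set of entities is *shattered* if linear classifiers realize all its labelings. The *VC dimension* is the largest size of a shattered set. It equals the dimension of the space spanned by the columns and the all-ones vector, which gives the following.

**FACT 2.1.** *The VC dimension is $\operatorname{rank}M$ or $\operatorname{rank}M+1$.*

The same description shows that coding Boolean features by $0/1$ or by $\pm1$ gives the same VC dimension. We use $0/1$. We also need a theorem of Flanders [10].

**FACT 2.2.** *Let $r$ be the largest rank in a linear space of real matrices. After a change of bases, every member of the space vanishes outside the first $r$ rows and the first $r$ columns.*

## 3. FRAMEWORK

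As in [18], the schema has a distinguished relation $\eta$ whose tuples are the *entities*. There $\eta$ is unary, while we allow any arity.

A *template* $q(\mathbf x;\mathbf y)$ is a CQ whose body contains the atom $\eta(\mathbf x)$ and mentions every variable of $\mathbf y$. The tuples $\mathbf x$ and $\mathbf y$ may repeat and share variables. We denote their sets of variables by $X$ and $Y$, and the set of all variables of $q$ by $V$.

Each tuple $\mathbf b$ of constants defines a feature. For an entity $\mathbf a$ of an instance $I$, let $M^{\#}_q(I)[\mathbf a,\mathbf b]$ be the number of homomorphisms from $q$ to $I$ that map $(\mathbf x,\mathbf y)$ to $(\mathbf a,\mathbf b)$. Let $M^\exists_q(I)[\mathbf a,\mathbf b]$ be 1 if this number is positive, and 0 otherwise. We call these the *counting* and the *Boolean* semantics. Only finitely many entries are nonzero, and we add or omit zero rows and columns freely.

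Let $\Delta$ be a finite set of degree constraints, and let $*\in\{\exists,\#\}$. We denote by $\mathrm{VC}^*_q(N)$ the supremum of the VC dimension of $M_q^*(I)$ over the instances $I$ that satisfy $\Delta$ at scale $N$.

**PROBLEM 1 (WORST-CASE DIMENSIONALITY).** *Given $q$, $\Delta$ and $*$, determine the growth of $\mathrm{VC}^*_q(N)$.*

**EXAMPLE 3.1.** Our running example is the store of the introduction, with the single constraint $|\mathrm{Buy}|\le N$. Its first template is
$$q_1(x_1,x_2;y_1,y_2)\leftarrow\eta(x_1,x_2),\ \textstyle\bigwedge_{i,j\in\{1,2\}}\mathrm{Buy}(x_i,y_j).$$
Its second template, stated for groups of $k$ customers, is
$$q_2(x_1,\dots,x_k;y_1,\dots,y_k)\leftarrow\eta(\mathbf x),\ \textstyle\bigwedge_{i\le k}\big(\mathrm{Buy}(x_i,z)\wedge\mathrm{Buy}(y_i,z)\big).\qquad\square$$

**COMMENT 3.2.** In [18], the shattered set must consist of all the entities of an instance. If $\eta$ occurs only once in $q$, the two definitions agree, because deleting entities preserves $\Delta$ and the remaining rows. $\square$

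## 4. VC DIMENSIONALITY W.R.T. TEMPLATES

We first define the exponent and then state the results.

### 4.1 Networks and Cuts

A *network* consists of a finite set $C$ of variables, two subsets $X,Y\subseteq C$, and a nonempty finite family $E$ of subsets of $C$ whose union is $C$. The members of $E$ are the *edges*, and they may repeat. An *ordering* $\sigma=(e_1,\dots,e_m)$ of the edges has the *cuts*
$$S_i^\sigma=(X\cup e_1\cup\dots\cup e_i)\cap(e_{i+1}\cup\dots\cup e_m\cup Y),\qquad 0\le i\le m.$$
In particular, $S_0^\sigma=X$ and $S_m^\sigma=Y$.

A template is *reduced for* $\#$ if its body, viewed as an instance, satisfies the FDs of $\Delta$. It is *reduced for* $\exists$ if, in addition, every endomorphism that fixes $X\cup Y$ pointwise is an automorphism. Chasing with the FDs, and then taking the core in the Boolean case, produces a reduced template with the same matrix on all instances that satisfy the FDs. Hence, it suffices to treat reduced templates.

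A constraint $(R,A,B,\delta)$ and an $R$-atom of $q$ give a triple $(U,W,\delta)$, where $U$ and $W$ are the variables of the atom at $A$ and $B$. We call this triple a *constraint of* $q$. If $\delta=0$, we write it as $U\to W$.

The *network of* $q$ depends on the semantics. For $\#$, let $C=V$. For $\exists$, let $C$ be the closure of $X\cup Y$ under the FDs of $q$. Split $V\setminus C$ into connected *components*, where two variables are adjacent if they share an atom. For a component $Z$, let $\partial Z$ be the set of variables of $C$ that share an atom with a variable of $Z$. The network has one edge for each atom contained in $C$, and one edge $\partial Z$ for each component $Z$.

**DEFINITION 4.1.** A function $h:2^V\to\mathbb R$ is *admissible* if $h=H_P/L$ for some distribution $P$ and some $L>0$, and $h(W\mid U)\le\delta$ for every constraint $(U,W,\delta)$ of $q$. The *exponent* of $q$ is
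$$\kappa^*(q)=\min_\sigma\ \sup_{h\text{ admissible}}\ \min_i\ h(S_i^\sigma)\ \in[0,\infty],$$
where $\sigma$ ranges over the orderings of the network of $q$ for $*$.

### 4.2 Results

**THEOREM 4.2.** *Let $\Delta$ be a finite set of degree constraints, let $*\in\{\exists,\#\}$, and let $q$ be a template that is reduced for $*$. Then $\mathrm{VC}^*_q(N)\le N^{\kappa^*(q)}+1$ for all $N>1$, and*
$$\lim_{N\to\infty}\frac{\log\mathrm{VC}^*_q(N)}{\log N}=\kappa^*(q).$$

The proof is in Section 6. When $\kappa=\kappa^*(q)$ is finite, the theorem has two immediate consequences. On the worst instances, learning a linear classifier to fixed small error and failure probability takes $N^{\kappa+o(1)}$ labeled examples [16]. Also, the largest number of features of $q$ that are linearly independent on one instance, as the identifiability problem of [18] requires, is $N^{\kappa+o(1)}$.

If $\mathbf y=\mathbf x$, the matrix is diagonal and its rank is the number of answers to $q$. Every cut then contains $X$, so the exponent is $\sup_h h(X)$. This is the entropic size bound [2, 13].

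Next, consider a Boolean combination of Boolean templates with equally many parameters. A conjunction of templates is a template. By expanding, reducing and collecting terms, we can therefore write the feature matrix, on instances that satisfy the FDs, as
$$c_0\mathbf 1+\textstyle\sum_i c_iM^\exists_{q_i}(I).\tag{1}$$
Here $\mathbf 1$ is the all-ones matrix, the $q_i$ are reduced and pairwise inequivalent, and their coefficients are nonzero.

**COROLLARY 4.3.** *The worst-case VC dimension of (1) has exponent $\max_i\kappa^\exists(q_i)$, or 0 if the sum is empty.*

The proof is in the appendix. If a classifier uses finitely many families of features together, its exponent is the largest of theirs, since the rank of a concatenation lies between the maximum and the sum of the ranks.

For cardinality constraints we can approximate the exponent without entropy. A *path* in the network of $q$ is a sequence of distinct variables that starts in $X$ and ends in $Y$, such that consecutive variables share an edge. A *flow* gives nonnegative weights to the paths so that, for every constraint $|R|\le N^\delta$ and every $R$-atom, the paths that meet the atom have total weight at most $\delta$. Let $\mathrm{flow}^*(q)$ be the supremum of the total weight of a flow. This notion of flow is due to Marx [20].

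**THEOREM 4.4.** *If $\Delta$ consists of cardinality constraints and $q$ is reduced for $*$, then*
$$\mathrm{flow}^*(q)\le\kappa^*(q)\le8\cdot\mathrm{flow}^*(q).$$
*For rational exponents $\delta$, the value $\mathrm{flow}^*(q)$ is computable in time polynomial in $q$ and $\Delta$.*

The proof is in the appendix, along with an example in which the first inequality is strict.

**EXAMPLE 4.5.** Consider $q_1$, for which the two semantics coincide. Submodularity gives
$$4\ge\sum_{i,j}h(\{x_i,y_j\})\ge\sum_j\big(h(X\cup\{y_j\})+h(\{y_j\})\big)\ge h(X\cup Y)+h(X)+h(Y).$$
Hence $\min(h(X),h(Y))\le4/3$. Weight $1/3$ on each path $(x_i,y_j)$ is a flow, so the exponent is $4/3$.

For $q_2$ under counting, placing the atoms that meet $X$ first gives the cut $\{z\}$. A single path can carry weight 1, so $\kappa^\#(q_2)=1$. Under the Boolean semantics, the component $\{z\}$ gives the edge $X\cup Y$, and each of the $k$ paths $(x_i,y_i)$ can carry weight 1. Since $h(X)\le k$, we get $\kappa^\exists(q_2)=k$. $\square$

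## 5. THE RANK OF A WEIGHTED JOIN

Fix a network with $m$ edges. An *instance* $D$ of the network gives each edge $e$ a finite set $D_e$ of assignments to $e$. Its *join* $J(D)$ consists of the assignments $t$ to $C$ with $t|_e\in D_e$ for all $e$. A *weighting* $w$ consists of functions $w_e:D_e\to\mathbb R$, and it defines the matrix
$$M(D,w)[\mathbf a,\mathbf b]=\sum_{t\in J(D):\ t|_X=\mathbf a,\ t|_Y=\mathbf b}\ \ \prod_{e\in E}w_e(t|_e).$$
Let $\mathrm{mr}(D)$ be the maximum rank of this matrix over all weightings.

In the *product* $D\times D'$, values are pairs and $(D\times D')_e=D_e\times D'_e$. Product weightings give Kronecker products, so $\mathrm{mr}(D\times D')\ge\mathrm{mr}(D)\,\mathrm{mr}(D')$. We write $D^n$ for the $n$th power of $D$.

**THEOREM 5.1.** *If $J(D)$ is nonempty, then*
$$\lim_{n\to\infty}\frac{\log\mathrm{mr}(D^n)}n=\min_\sigma\ \max_P\ \min_i\ H_P(S_i^\sigma),$$
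*where $P$ ranges over the distributions on $J(D)$.*

The rest of this section proves the theorem. We first show that disjoint paths give rank when all cuts of an ordering are nearly saturated. We then saturate the cuts by adding auxiliary variables, and finally remove these variables. All joins in this section are nonempty.

### 5.1 Disjoint Paths

Fix an ordering $\sigma$ with cuts $S_0,\dots,S_m$. We define a layered graph whose $i$th layer is $\{t|_{S_i}:t\in J(D)\}$. There is an arc from $c$ in layer $i-1$ to $c'$ in layer $i$ if, for some $s\in D_{e_i}$, the assignments $c$, $s$ and $c'$ agree on their shared variables. Let $A_i[c,c']$ be the sum of $w_{e_i}(s)$ over all such $s$.

Consider a sequence $(c_0,s_1,c_1,\dots,s_m,c_m)$ in which each triple $(c_{i-1},s_i,c_i)$ agrees in this sense. A variable that occurs in the $i$th and the $k$th triple, where $i<k$, belongs to all of $S_i,\dots,S_{k-1}$. Hence these sequences correspond bijectively to the members of $J(D)$. It follows that every path through all layers comes from a member of $J(D)$, and that
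$$M(D,w)=A_1A_2\cdots A_m.$$
Let $\nu_\sigma(D)$ be the largest number of vertex-disjoint paths through all layers.

**LEMMA 5.2.** *The following hold.*

1. *Consider a product of consecutive $A_i$, with arbitrary diagonal matrices between them. The rows of any nonsingular square submatrix are linked to its columns by vertex-disjoint paths. In particular, $\mathrm{mr}(D)\le\nu_\sigma(D)$.*
2. *The maximum rank of $A_1\Lambda_1A_2\cdots\Lambda_{m-1}A_m$, over all weightings and all diagonal matrices $\Lambda_i$, is $\nu_\sigma(D)$.*
3. *If a distribution on $J(D)$ visits every vertex with probability at most $1/K$, then $\nu_\sigma(D)\ge K$.*

**PROOF.** For Part 1, the Cauchy–Binet formula gives a set of vertices in each layer such that the submatrices between consecutive sets are nonsingular. Each of these submatrices contains a perfect matching of nonzero entries.

For Part 2, the upper bound is Part 1. For the lower bound, take $\nu_\sigma(D)$ disjoint paths, and use $0/1$ diagonal matrices to select their vertices. It suffices to make the selected submatrix of every $A_i$ nonsingular. Since $S_{i-1}\setminus e_i=S_i\setminus e_i$, this submatrix is block diagonal, with one block for each value of these variables. The paths give a perfect matching of each block. Within a block, an assignment $s\in D_{e_i}$ determines both the row and the column, so it contributes to at most one entry. Hence the determinant of each block is a nonzero polynomial in $w_{e_i}$, and so is their product.

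Part 3 follows from the integrality of maximum flows with unit vertex capacities. $\square$

The matrices $\Lambda_i$ of Part 2 are not available to us, because a cut need not be contained in an edge. We can, however, multiply by a sign that depends on one variable. The next lemma says what such signs achieve.

### 5.2 Saturated Cuts

Let $A$ be an $r\times n$ matrix and $B$ an $n\times r$ matrix. A *base* of $A$ is a set of $r$ indices of independent columns, and a base of $B$ is a set of $r$ indices of independent rows. A *fractional base* is a convex combination of indicator vectors of bases.

**LEMMA 5.3.** *Suppose that $A$ and $B$ have a common base. Let $G$ be a random diagonal matrix with diagonal entries $\pm1$, such that $\mathbb E[G_{cc}G_{c'c'}]=0$ for $c\ne c'$. Then some vector $\ell$ is a fractional base of both matrices and satisfies $\mathbb E\operatorname{rank}(AGB)\ge\|\ell\|_2^2$.*

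**PROOF.** For $z\in\mathbb R^n$, let $\Gamma$ be the diagonal matrix with entries $\exp(z_c/2)$, and let
$$\Psi(z)=\ln\det(A\Gamma^2A^{\mathsf T})+\ln\det(B^{\mathsf T}\Gamma^{-2}B).$$
By Cauchy–Binet, the two determinants are
$$\sum_K\det(A_K)^2\exp\Big(\sum_{c\in K}z_c\Big)\quad\text{and}\quad\sum_K\det(B_K)^2\exp\Big(-\sum_{c\in K}z_c\Big),$$
where $K$ ranges over the sets of $r$ indices. The terms of a common base show that $\Psi$ is bounded below. Differentiating these sums shows that $\nabla\Psi=\ell^A(z)-\ell^B(z)$, where $\ell^A(z)$ and $\ell^B(z)$ are fractional bases of $A$ and $B$.

Differentiating the determinants directly gives a second description. The vector $\ell^A(z)$ is the diagonal of the orthogonal projection $\Pi_A$ onto the row space of $A\Gamma$. The vector $\ell^B(z)$ is the diagonal of the orthogonal projection $\Pi_B$ onto the column space of $\Gamma^{-1}B$.

Since $AGB=(A\Gamma)G(\Gamma^{-1}B)$, its rank equals that of $\Pi_AG\Pi_B$. The singular values of the latter are at most 1, so
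$$\mathbb E\operatorname{rank}(AGB)\ge\mathbb E\operatorname{tr}(\Pi_AG\Pi_BG)=\langle\ell^A(z),\ell^B(z)\rangle.$$

Let $z_\epsilon$ minimize $\Psi(z)+\epsilon\|z\|^2$. Then $\epsilon\|z_\epsilon\|^2\le\Psi(0)-\inf\Psi$, and so $\nabla\Psi(z_\epsilon)=-2\epsilon z_\epsilon$ tends to 0 with $\epsilon$. Along a subsequence, $\ell^A(z_\epsilon)$ and $\ell^B(z_\epsilon)$ converge to a common limit $\ell$, which has the required properties. $\square$

For a probability vector $\theta=(\theta_0,\dots,\theta_m)$, define
$$F_{\sigma,\theta}(D)=\max_{P\text{ on }J(D)}\ \sum_i\theta_iH_P(S_i).$$
A uniform choice among disjoint paths shows that $\log\nu_\sigma(D)\le F_{\sigma,\theta}(D)$. When this inequality is nearly tight, the paths yield rank.

**LEMMA 5.4.** *Suppose that $\theta_{\min}=\min_i\theta_i$ is positive, and let $F=F_{\sigma,\theta}(D)$. Then*
$$F-\log\mathrm{mr}(D)\le(1+1/\theta_{\min})^m\,\big(F-\log\nu_\sigma(D)\big).$$

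**PROOF.** Let $r_j$ be the maximum in Lemma 5.2(2) when $\Lambda_1,\dots,\Lambda_j$ are required to be identity matrices. Then $r_0=\nu_\sigma(D)$ and $r_{m-1}=\mathrm{mr}(D)\ge1$.

Fix $1\le j<m$, and let $r=r_{j-1}$. A nonsingular $r\times r$ submatrix of an optimal product has the form $A\Lambda_jB$. Here $A$ consists of $r$ rows of $A_1\cdots A_j$, and $B$ consists of $r$ columns of $A_{j+1}\Lambda_{j+1}\cdots A_m$. By Cauchy–Binet, $A$ and $B$ have a common base.

Choose an independent uniform sign $\varepsilon_v(u)$ for each $v\in S_j$ and each value $u$, and let $G_{cc}=\prod_{v\in S_j}\varepsilon_v(c(v))$. Lemma 5.3 applies to $G$ and gives a vector $\ell$. Each factor $\varepsilon_v$ can be absorbed into the weights of an edge that contains $v$. Therefore $r_j\ge\|\ell\|^2$.

By Lemma 5.2(1), every base of $A$ is reached from layer 0 by $r$ disjoint paths. Choose a random base as prescribed by $\ell$, and then choose one of its paths uniformly. This path visits every vertex with probability at most $1/r$, and its last vertex has distribution $\ell/r$. In the same way, $B$ gives a random path from layer $j$ to layer $m$ whose first vertex has distribution $\ell/r$. Couple the two paths at layer $j$, and lift the result to $J(D)$. The resulting distribution shows that
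$$F\ge(1-\theta_j)\log r+\theta_jH(\ell/r).$$
By Jensen's inequality, $\log\|\ell/r\|^2\ge-H(\ell/r)$. Hence
$$\log r_j\ge2\log r-H(\ell/r)\ge\log r-(F-\log r)/\theta_j.$$
Thus $F-\log r_j\le(1+1/\theta_j)(F-\log r_{j-1})$, and the lemma follows by induction. $\square$

### 5.3 Adding and Removing Wires

We extend the network by two new variables $\mathrm{in}_e$ and $\mathrm{out}_e$ for each edge $e$, which we call *wires*. Both are added to $e$. The first is also added to $X$, and the second to $Y$. The $i$th cut of $\sigma$ becomes
$$S_i\cup\{\mathrm{in}_{e_j}:j>i\}\cup\{\mathrm{out}_{e_j}:j\le i\}.$$
For vectors $k,k'$ of positive integers, let $D[k,k']$ be the instance with the relations $D_e\times\{1,\dots,k_e\}\times\{1,\dots,k'_e\}$. A weighting of it assigns a $k_e\times k'_e$ matrix to each member of $D_e$.

**LEMMA 5.5.** $\mathrm{mr}(D[k,k'])\le\mathrm{mr}(D)\prod_e(k_e+k'_e)$.

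**PROOF.** Fix an edge $e$ and the weights of all other edges. The matrix then has the form $\sum_{s\in D_e}M_s\otimes W_s$, where each $W_s$ is a $k_e\times k'_e$ matrix. Every linear combination of the $M_s$ is a matrix of the instance obtained by setting $k_e=k'_e=1$. Let $r$ be the maximum rank of that instance. By Fact 2.2, after a change of bases the sum is supported on $rk_e$ rows and $rk'_e$ columns. Its rank is therefore at most $r(k_e+k'_e)$. We repeat this for each edge. $\square$

Now let $\omega=(\sigma,\theta)$, where all $\theta_i$ are positive. Let $P$ attain $F_{\sigma,\theta}(D)$, and let $h_i=H_P(S_i)$. Define three vectors, indexed by the edges, by
$$\alpha^\omega_{e_i}=\max(h_i-h_{i-1},0),\qquad\beta^\omega_{e_i}=\max(h_{i-1}-h_i,0),\qquad p^\omega_{e_i}=\theta_i+\dots+\theta_m.$$
The first two are chosen so that
$$\rho^\omega=h_i+\sum_{j>i}\alpha^\omega_{e_j}+\sum_{j\le i}\beta^\omega_{e_j}\tag{2}$$
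does not depend on $i$. Averaging (2) with the weights $\theta_i$ gives
$$\rho^\omega=F_{\sigma,\theta}(D)+\langle1-p^\omega,\alpha^\omega\rangle+\langle p^\omega,\beta^\omega\rangle.\tag{3}$$
Let $D^\omega_n=D^n[k,k']$, where $k_e=\lceil2^{n\alpha^\omega_e}\rceil$ and $k'_e=\lceil2^{n\beta^\omega_e}\rceil$.

**LEMMA 5.6.** *For every fixed $\omega$, we have $\log\mathrm{mr}(D^\omega_n)\ge n\rho^\omega-o(n)$.*

**PROOF.** Entropy is subadditive over the $n$ coordinates and the wires. By (3), this gives $F_{\sigma,\theta}(D_n^\omega)\le n\rho^\omega+O(1)$.

Take distributions $P_n\to P$ on $J(D)$ whose probabilities are multiples of $1/n$. Choose a uniform member of $T_n(P_n)$, and independent uniform values for the wires. By (T1) and (2), every vertex of the layered graph is visited with probability at most $2^{-n\rho^\omega+o(n)}$. Lemma 5.2(3) gives $\log\nu_\sigma(D_n^\omega)\ge n\rho^\omega-o(n)$.

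Hence $F_{\sigma,\theta}(D_n^\omega)$ and $\log\nu_\sigma(D_n^\omega)$ are both $n\rho^\omega+o(n)$, and Lemma 5.4 completes the proof. $\square$

### 5.4 Proof of Theorem 5.1

**Upper bound.** Fix $\sigma$. Take the uniform distribution on $\nu_\sigma(D^n)$ members of $J(D^n)$ whose paths are disjoint, and let $P$ be the average of its $n$ coordinate marginals. Subadditivity and concavity of entropy give $\log\nu_\sigma(D^n)\le nH_P(S_i)$ for all $i$. Now apply Lemma 5.2(1).

**Lower bound.** Let $R=\liminf_n\frac1n\log\mathrm{mr}(D^n)$. For $p\in[0,1]^E$, define the affine function
$$g_\omega(p)=\rho^\omega-\langle1-p,\alpha^\omega\rangle-\langle p,\beta^\omega\rangle.$$

Let $\lambda$ be a distribution on finitely many pairs $\omega$, possibly with different orderings. Let $\bar\rho$, $\bar\alpha$ and $\bar\beta$ be the $\lambda$-averages of $\rho^\omega$, $\alpha^\omega$ and $\beta^\omega$. Split $n$ into integers $n_\omega=\lambda_\omega n+O(1)$, and take the product of the instances $D^\omega_{n_\omega}$. This product is $D^n[k,k']$, where $\log k_e=n\bar\alpha_e+O(1)$ and $\log k'_e=n\bar\beta_e+O(1)$. By Lemma 5.6, its maximum rank is at least $2^{n\bar\rho-o(n)}$. Lemma 5.5 now gives
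$$R\ge\bar\rho-\sum_e\max(\bar\alpha_e,\bar\beta_e)=\min_{p\in[0,1]^E}\sum_\omega\lambda_\omega g_\omega(p).$$

By the minimax theorem, every finite set of pairs $\omega$ has a common $p$ with $g_\omega(p)\le R$. Since the cube is compact, a single point $p^*$ satisfies $g_\omega(p^*)\le R$ for all $\omega$. By (3), this says that
$$F_{\sigma,\theta}(D)+\langle p^\omega-p^*,\,\beta^\omega-\alpha^\omega\rangle\le R.\tag{4}$$

Let $\sigma$ list the edges in nonincreasing order of $p^*_e$. There are positive vectors $\theta$ for which $p^{(\sigma,\theta)}$ is arbitrarily close to $p^*$. The entries of $\alpha^\omega$ and $\beta^\omega$ are at most $\log|J(D)|$, so the inner product in (4) tends to 0. Finally, $F_{\sigma,\theta}(D)\ge\max_P\min_iH_P(S_i^\sigma)$ for every $\theta$. Hence $R\ge\max_P\min_iH_P(S^\sigma_i)$. $\square$

## 6. FROM WEIGHTS TO DATABASES

Facts in a database carry no weights. Moreover, the relation of an edge $\partial Z$ is computed by a subquery, so we cannot even delete its tuples at will. The following lemma handles both obstacles.

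### 6.1 An Isolation Lemma for Rank

**LEMMA 6.1.** *Let $(M_s)_{s\in\Sigma}$ be a nonempty finite family of real matrices of one shape. Let $r$ be the largest rank in their span, and let $K=\lceil\log|\Sigma|\rceil+1$. There is an integer $1\le k\le K+3$ with the following property. If $T\subseteq\Sigma$ is random, and the events $s\in T$ are pairwise independent with probability $2^{-k}$, then*
$$\mathbb E\operatorname{rank}\sum_{s\in T}M_s\ge\frac r{32K}.$$

The proof uses a variant of a known scaling result [5, 11], which we prove in the appendix.

**LEMMA 6.2.** *Let $p>0$, and let $Z_s$ be finitely many subspaces of $\mathbb R^d$ such that $p\sum_s\dim(Z_s\cap Z)\le\dim Z$ for every subspace $Z$. Then, for some inner product, the orthogonal projections $\Pi_s$ onto the $Z_s$ satisfy $\frac p2\sum_s\Pi_s\preceq\mathrm{Id}$.*

**PROOF OF LEMMA 6.1.** Let $Q_U$ denote the orthogonal projection with kernel $U$. For subspaces $U$ and $U'$ on the two sides of the matrices, define
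$$f(U,U')=\sum_s\operatorname{rank}(Q_UM_sQ_{U'}),\qquad\Phi(p)=\min_{U,U'}\big(p\,f(U,U')+\dim U+\dim U'\big).$$
Every matrix in the span has rank at most $f(U,U')+\dim U+\dim U'$, so $\Phi(1)\ge r$. The zero subspaces show that $\Phi(2^{-K})\le r/2$. Hence some $p=2^{-j}$, with $1\le j\le K$, satisfies $\Phi(2p)-\Phi(p)\ge r/(2K)$.

Let $(U,U')$ attain $\Phi(p)$. Write $f=f(U,U')$ and $M'_s=Q_UM_sQ_{U'}$. Since $\Phi(2p)\le\Phi(p)+pf$, we have $pf\ge r/(2K)$. We take $k=j+3$, and obtain
$$\mu:=\mathbb E\sum_{s\in T}\operatorname{rank}M'_s=\frac{pf}8\ge\frac r{16K}.$$

Let $Z_s\subseteq U^\perp$ be the column space of $M'_s$. Adding a subspace $Z\subseteq U^\perp$ to $U$ lowers $f$ by $\sum_s\dim(Z_s\cap Z)$. By the minimality of $(U,U')$, Lemma 6.2 applies in $U^\perp$. Let $G=\sum_{s\in T}\Pi_s$. Then $\mathbb E\operatorname{tr}G=\mu$ and $\mathbb EG\preceq\mathrm{Id}/4$. Pairwise independence gives
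$$\mathbb E\operatorname{tr}G^2\le\mu+\operatorname{tr}\big((\mathbb EG)^2\big)\le5\mu/4.$$
Since $2x-x^2\le1$ for every real $x$, we have $\operatorname{rank}G\ge2\operatorname{tr}G-\operatorname{tr}G^2$. So the column spaces of the sampled matrices $M'_s$ span a space of expected dimension at least $3\mu/4$. By symmetry, the same holds for their row spaces.

Write $M'_s=B_sC_s$ with inner dimension $\operatorname{rank}M'_s$. Then $\sum_{s\in T}M'_s=BC$, where $B$ concatenates the sampled $B_s$ and $C$ stacks the sampled $C_s$. Sylvester's rank inequality gives
$$\mathbb E\operatorname{rank}(BC)\ge3\mu/4+3\mu/4-\mu=\mu/2.$$
The rank of $\sum_{s\in T}M_s$ is at least that of $BC$. $\square$

### 6.2 Proof of Theorem 4.2

We write $\kappa$ for $\kappa^*(q)$. A *system* $\mathcal B$ gives each atom $\phi$ of $q$ a finite set $\mathcal B_\phi$ of assignments to its variables. It induces an instance $D(\mathcal B)$ of the network of $q$. An edge that is an atom $\phi$ gets the set $\mathcal B_\phi$. An edge $\partial Z$ gets the projection to $\partial Z$ of the join of the sets $\mathcal B_\phi$, over the atoms $\phi$ that meet $Z$. No atom meets two components, so $J(D(\mathcal B))$ is the projection to $C$ of the join of all the $\mathcal B_\phi$.

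**Upper bound.** Let $I$ satisfy $\Delta$ at scale $N$. Let $\mathcal B_\phi$ consist of the assignments that map $\phi$ into $I$, and let $D=D(\mathcal B)$. We have $M^*_q(I)=M(D,1)$, where all weights are 1. For $\#$ this is immediate. For $\exists$ it holds because the FDs make the values on $X\cup Y$ determine the values on $C$.

Suppose that this matrix has rank $r\ge1$, and fix $\sigma$. By Lemma 5.2(1), there are $r$ members of $J(D)$ that differ pairwise on every cut of $\sigma$. Extend each to a homomorphism, and let $P$ be uniform on these homomorphisms. Then $H_P/\log N$ is admissible, and it equals $\log r/\log N$ on every cut. As $\sigma$ is arbitrary, $r\le N^\kappa$. Fact 2.1 gives the bound.

**Lower bound.** An instance with one entity and no other facts has VC dimension 1, which settles the case $\kappa=0$. Otherwise, fix a real $0<\kappa'<\kappa$. Call a system *valid at scale* $N$ if it meets two conditions.

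- (a) Every $\mathcal B_\phi$ satisfies, at scale $N$, the constraints with $\delta>0$ on the relation symbol of $\phi$.
- (b) Let $U\to W$ be an FD of $q$, and let $\phi$ and $\phi'$ be atoms that contain $U\cup W$. If $s\in\mathcal B_\phi$ and $s'\in\mathcal B_{\phi'}$ agree on $U$, then they agree on $W$.

*Step 1: one system for all orderings.* For each $\sigma$, take an admissible $H_P/L$ that exceeds $\kappa'$ on all cuts of $\sigma$. By increasing $L$ slightly, we make the constraints with $\delta>0$ strict. We can then make $P$ rational without changing its support, and this preserves the FDs.

Let $N_0$ be large. Let $n_\sigma$ be the largest multiple of the common denominator of $P$ such that $n_\sigma L\le\log N_0$, and let $T^\sigma=T_{n_\sigma}(P)$. By (T2), $T^\sigma$ satisfies all constraints of $q$ at scale $N_0$. By (T1), its uniform distribution has entropy at least $\kappa'\log N_0$ on every cut of $\sigma$.

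Rename values so that different sets $T^\sigma$ share none, and let $\mathcal B_\phi$ be the projection of $\bigcup_\sigma T^\sigma$ to $\phi$. The union satisfies the FDs, since their left sides are nonempty. Hence $\mathcal B$ is valid at scale $cN_0$, where $c$ depends only on $q$ and $\Delta$. The power $\mathcal B^n$ is valid at scale $(cN_0)^n$. Let $D=D(\mathcal B^n)=D(\mathcal B)^n$. By Theorem 5.1,
$$\mathrm{mr}(D)\ge N_0^{\kappa'n-o(n)}.\tag{5}$$
Until the last paragraph of the proof, $N_0$ is fixed and $n$ grows.

*Step 2: hash tests.* Start with an optimal weighting of $D$, and treat the edges one at a time. With the other weights fixed, the matrix is $\sum_{s\in D_e}w_e(s)M_s$, and $\log|D_e|=O(n)$. Let $k=O(n)$ be given by Lemma 6.1. Define
$$g(s)=g_0+\sum_{v\in e}g_v(s(v))\in\mathbb F_2^k,$$
where $g_0$ and all values of the functions $g_v$ are independent and uniform. The events $g(s)=0$ are pairwise independent and have probability $2^{-k}$. For some choice of $g$, we can therefore replace $w_e$ by the indicator of $g(s)=0$ and lose only a factor $O(n)$ in rank.

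This indicator is 1 minus the indicator of $g(s)\ne0$. The matrix is linear in each $w_e$, and rank is subadditive. At a further loss of $2^m$, we may thus assume that every $w_e$ is either the constant 1 or the indicator of a test $g(s)\ne0$.

*Step 3: carrying out the tests.* If a tested edge is an atom, we delete the assignments that fail its test.

Suppose that the edge is $\partial Z$. A *certificate* $\gamma$ consists of an index $j\le k$ and bits $\gamma_v$, for $v\in\partial Z$, such that $g_0[j]+\sum_v\gamma_v=1$. There are $O(n)$ certificates. For every atom $\phi$ that meets $Z$, we replace each assignment $s$ by copies $s^\gamma$, one for each certificate such that
$$\gamma_v=g_v(s(v))[j]\quad\text{for all }v\in\phi\cap\partial Z.$$
The copy $s^\gamma$ maps each $z\in\phi\cap Z$ to $(s(z),\gamma)$, and it agrees with $s$ elsewhere.

Since $Z$ is connected, a member of the join of these atoms uses a single certificate. Every variable of $\partial Z$ occurs in one of the atoms, so every bit of that certificate is checked. Hence the new relation of $\partial Z$ consists exactly of the old assignments with $g(s)\neq0$.

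Degrees grow by a factor $O(n)$. To check (b), suppose that two new assignments agree on $U$. They agree on $W$ apart from certificates. If $W$ meets a component $Z$, then so does $U$, because $C$ is closed under the FDs and $U\cup W$ lies in one atom. So the certificates agree as well.

We obtain a system $\mathcal B'$ that is valid at scale $n^{O(1)}(cN_0)^n$. By (5), the matrix $M'=M(D(\mathcal B'),1)$ has rank at least $N_0^{\kappa'n-o(n)}$.

*Step 4: the database.* For every atom $\phi=R(v_1,\dots,v_l)$ and every $s\in\mathcal B'_\phi$, let $I$ contain the fact
$$R\big((v_1,s(v_1)),\dots,(v_l,s(v_l))\big).$$
Degrees grow by at most the number of atoms. If two facts agree on the left side of an FD, their atoms have the same variables there. Since $q$ is reduced, these atoms also have the same variables on the right side, and (b) shows that the facts agree there. So $I$ and all its subinstances satisfy $\Delta$ at a scale $N_n=n^{a}(cN_0)^n$, for some constant $a$ and all large $n$.

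The map $\pi(v,u)=v$ is a homomorphism from $I$ to the body of $q$. Keep only the rows and columns in which each head variable $v$ has a value of the form $(v,u)$. If a homomorphism $\mu$ contributes to such an entry, then $\pi\mu$ is an endomorphism of $q$ that fixes the head. The homomorphisms with $\pi\mu=\mathrm{id}$ correspond to the members of the join of $\mathcal B'$. We now treat the two semantics separately.

- For $\exists$, the map $\pi\mu$ is an automorphism, because $q$ is reduced. So $\mu'=\mu(\pi\mu)^{-1}$ contributes to the same entry and satisfies $\pi\mu'=\mathrm{id}$. By (b), the entries of $M'$ are 0 or 1. Hence the kept submatrix of $M_q^\exists(I)$ is $M'$.
- For $\#$, let $I_F$ be $I$ without the facts that come from a set $F$ of atoms. By inclusion and exclusion, the kept submatrix of $\sum_F(-1)^{|F|}M^\#_q(I_F)$ counts the $\mu$ for which the image of $\pi\mu$ contains every atom. These are the $\mu$ for which $\pi\mu$ is an automorphism. The submatrix is therefore $M'$ times the number of automorphisms that fix the head. Hence some $M^\#_q(I_F)$ has rank at least $2^{-m}\operatorname{rank}M'$.

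In both cases, $\mathrm{VC}_q^*(N_n)\ge N_0^{\kappa'n-o(n)}$. The function $\mathrm{VC}^*_q$ is monotone, and $\log N_{n+1}/\log N_n\to1$. Therefore
$$\liminf_{N\to\infty}\frac{\log\mathrm{VC}^*_q(N)}{\log N}\ge\kappa'\,\frac{\log N_0}{\log(cN_0)}.$$
Letting $N_0\to\infty$ and then $\kappa'\to\kappa$ completes the proof. $\square$

## 7. RELATED WORK

Our problem comes from the framework of Kimelfeld and Ré [18]. Barceló et al. [4] developed that framework in the direction of separability and feature generation. Kumar et al. [19] used VC dimension to reason about key–foreign-key joins, and Abo Khamis et al. [1] used FDs to reduce the dimension of models over categorical features. Grohe and Turán [15] studied parameterized queries over a background structure, and van Bergerem and Schweikardt [24] extended that setting to aggregates. There a hypothesis is one choice of parameters, while here it is a linear combination over all choices. We know of no earlier tight bound on the rank of a general CQ under degree constraints.

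The bound on the number of answers is due to Atserias, Grohe and Marx [3] for cardinality constraints. Entropy bounds for FDs and degree constraints were developed in [2, 13, 14]. Step 1 of our lower bound follows that work in building databases from entropy functions. The replacement of existential components by edges appears in Chen and Mengel [6], and Corollary 4.3 uses the product technique of [7]. Theorem 4.4 adapts Marx's rounding of fractional separators [20]. We need one ordering that serves all entropy functions, so we give a full proof.

Theorem 5.1 is related to quantum max-flow min-cut, which concerns tensor networks whose tensors are unrestricted apart from their dimensions. Cui et al. [9] showed that the maximum rank can be smaller than the minimum cut, and that the two are equal when all dimensions are powers of one integer. Hastings [17] proved an asymptotic version for identical tensors. Vrana and Christandl [25] proved an asymptotic min-cut theorem for hypergraph tensors. Our tensors have arbitrary prescribed supports, which is why orderings and distributions enter the formula.

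Several of our tools have precedents. The quantity $F_{\sigma,\theta}$ is modeled on Strassen's support functionals [22], and the wires resemble the borrowed entanglement of entanglement combing [26]. Lemma 5.5 is the argument that compares commutative and noncommutative rank [10, 12], which Moshkovitz and Zhu [21] recently generalized to matrices of multilinear forms. The potentials in Lemmas 5.3 and 6.2 come from scaling theory [5, 11]. Hashing at an unknown scale, as in Lemma 6.1, goes back to Valiant and Vazirani [23]. The certificates of Step 3 are the standard nondeterministic protocol for inequality.

## 8. CONCLUDING REMARKS

We have determined the exponent of the worst-case VC dimension of linear classifiers over a constant-free CQ template under degree constraints. Several questions remain.

**Computing the exponent.** Replacing entropy functions by polymatroids in Definition 4.1 gives an upper bound that is computable by linear programming. It would be useful to know when this bound is exact. We also do not know whether the flow of Theorem 4.4 is exact when all constrained relations are binary.

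**Order of the quantifiers.** Exchanging the minimum and the supremum in Definition 4.1 can only lower the value. We do not know whether it ever does.

**Other constraints.** Our lower bound deletes facts freely. It therefore does not handle inclusion dependencies or general tuple-generating dependencies.

**Margins.** Rank ignores the size of singular values. Bounds for classifiers with a large margin would require an analogous theory of approximate rank.

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Corollary 4.3

The upper bound follows from Theorem 4.2 and the subadditivity of rank.

For the lower bound, let $K_j$ be the body of $q_j$, viewed as an instance. Let $u_{ij}$ be 1 if there is a homomorphism from $q_i$ to $q_j$ that maps head to head, and 0 otherwise. The templates are pairwise inequivalent, so in a suitable order the matrix $(u_{ij})$ is triangular with ones on the diagonal.

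Let $I$ satisfy $\Delta$ at scale $N$. Since $K_j$ satisfies the FDs, the direct product $I\times K_j$ satisfies $\Delta$ at scale $O(N)$. In its feature matrix, keep the rows and columns whose second coordinates form the head of $q_j$. A homomorphism into a product is a pair of homomorphisms, so this submatrix is
$$c_0\mathbf 1+\sum_ic_iu_{ij}M^\exists_{q_i}(I).$$
By inverting $(u_{ij})$, we express each $M^\exists_{q_i}(I)$ as a linear combination of these submatrices and $\mathbf 1$. Hence, for some $j$, the feature matrix of $I\times K_j$ has rank at least a fixed fraction of $\operatorname{rank}M^\exists_{q_i}(I)-1$. Theorem 4.2 completes the proof. $\square$

### A.2 Proof of Theorem 4.4

**Lower bound.** Given a flow, take an independent random variable for each path, with entropy equal to the weight of the path. Let each variable of $q$ be the tuple of the random variables of the paths through it. The entropy of a set $S$ is then the weight of the paths that meet $S$, so this entropy function is admissible. Every cut $S_i^\sigma$ meets every path, since it contains the last variable of the path that lies in $X\cup e_1\cup\dots\cup e_i$. Hence $\kappa^*(q)\ge\mathrm{flow}^*(q)$.

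**Upper bound.** Assume that the flow value is finite. Let $\phi$ range over the constrained atoms, and let $\delta_\phi$ be the least exponent that bounds the relation of $\phi$. By duality, there are weights $u_\phi\ge0$ with $\sum_\phi u_\phi\delta_\phi=\mathrm{flow}^*(q)$, such that the atoms that meet any one path have total weight at least 1.

Give each $v\in C$ the length $c(v)=\sum_{\phi\ni v}u_\phi$. If $v$ is reachable from $X$ in the network, let $d(v)$ be the least length of a walk from $X$ to $v$, counting both ends. Let $I_v$ be the interval $[d(v)-c(v),d(v)]$. This interval starts at 0 if $v\in X$, and it ends at or after 1 if $v\in Y$.

The intervals of two reachable variables in a common edge intersect. So the intervals of an edge $e$ with reachable variables have a common point $\tau_e$. Set $\tau_e=\infty$ for all other edges, and let $\sigma$ sort the edges by $\tau_e$. For $0<\xi<1$, let $S(\xi)$ be the cut that follows the edges with $\tau_e<\xi$. Every $v\in S(\xi)$ is reachable and satisfies $d(v)-c(v)<\xi\le d(v)$.

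For an integer $j$, let $V_j$ consist of the reachable variables with $2^{j-1}<c(v)\le2^j$. Let $T_j$ consist of the $v\in V_j$ for which $I_v$ is within distance $2^j$ of $\xi$. We write $V_{>j}$ and $T_{>j}$ for the unions over larger indices. Then $S(\xi)\subseteq\bigcup_jT_j$.

The variables of an atom $\phi$ that belong to $C$ lie in one edge $e$. If $\phi$ meets $T_j$, then $|\xi-\tau_e|\le2^{j+1}$, and consequently $\phi\cap V_{>j}\subseteq T_{>j}$. The weights $2^{1-j}u_\phi$ form a fractional cover of $T_j$. For every admissible $h$, the chain rule and Shearer's inequality therefore give
$$h(S(\xi))\le\sum_jh(T_j\mid T_{>j})\le\sum_j\ \sum_{\phi\text{ meets }T_j}2^{1-j}u_\phi\,h(\phi\cap V_j\mid\phi\cap V_{>j}).$$
For fixed $\phi$ and $j$, the values $\xi$ for which $\phi$ meets $T_j$ have measure at most $2^{j+2}$. Integrating over $\xi$, we get
$$\min_ih(S_i^\sigma)\le\int_0^1h(S(\xi))\,d\xi\le8\sum_\phi u_\phi h(\phi)\le8\cdot\mathrm{flow}^*(q).$$

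**Complexity.** By the ellipsoid method, it suffices to separate the dual constraints. Charge a path $c(v)$ for its first variable $v$. Charge each step from $v$ to $v'$ the weight of the atoms that contain $v'$ but not $v$. The total charge is at least the weight of the atoms that meet the path, with equality for chordless paths. Shortcutting a chord does not increase that weight. So a shortest-path computation finds a most violated constraint. $\square$

**EXAMPLE A.1.** Let the variables be the six edges of the complete graph on $\{1,2,3,4\}$, with $X=\{12,23,34\}$ and $Y=\{13,14,24\}$. Besides $\eta(\mathbf x)$, include an atom for every nonempty set $T$ of variables. Give it its own relation, of size at most $N^{r(T)}$, where $r$ is the rank function of the graphic matroid. This matroid is binary, so $r$ is an admissible entropy function. Every cut contains $X$ or $Y$, and hence the exponent is 3.

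Suppose that a flow has value 3. We may shorten each path to its two ends, and then every variable carries weight exactly 1. If $(x,y)$ has positive weight, then $X-x+y$ and $Y-y+x$ are each met by weight more than 2, so both must be spanning trees. For both $x=12$ and $x=34$, this forces $y=14$. Then 14 carries weight 2, which is a contradiction. The flow value is therefore less than 3. $\square$

### A.3 Proof of Lemma 6.2

We may discard zero subspaces and assume $d\ge1$. Let the columns of $B_s$ be a basis of $Z_s$. For a positive definite matrix $A$, let
$$\Psi(A)=\frac p2\sum_s\ln\det(B_s^{\mathsf T}AB_s)-\ln\det A+\operatorname{tr}A.$$

We first show that $\Psi$ attains its infimum. Take a minimizing sequence, and denote the eigenvalues of its current term by $a_1\le\dots\le a_d$. After passing to a subsequence, the corresponding orthonormal eigenbases converge to a basis $O$. Let $F_k$ be the span of the first $k$ vectors of $O$. Let $K_s$ be the set of indices $k$ at which $\dim(Z_s\cap F_k)$ increases.

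Choosing a vector of $Z_s\cap F_k$ outside $F_{k-1}$, for each $k\in K_s$, gives a triangular basis of $Z_s$. So the rows $K_s$ of $O^{\mathsf T}B_s$ form a nonsingular matrix. By continuity and Cauchy–Binet,
$$\ln\det(B_s^{\mathsf T}AB_s)\ge\sum_{k\in K_s}\ln a_k-O(1)$$
along the sequence. Let $t_k=k-\frac p2\sum_s\dim(Z_s\cap F_k)$, which is at least $k/2$ by assumption. Summation by parts gives
$$\Psi(A)\ge\sum_{k<d}t_k\ln\frac{a_{k+1}}{a_k}+(a_d-t_d\ln a_d)-O(1).$$
Since $\Psi$ is bounded above along the sequence, $a_d$ stays in a compact subset of $(0,\infty)$, and the ratios $a_{k+1}/a_k$ stay bounded. A subsequence therefore converges to a positive definite minimizer $A$.

The gradient vanishes at $A$, that is,
$$\frac p2\sum_sB_s(B_s^{\mathsf T}AB_s)^{-1}B_s^{\mathsf T}=A^{-1}-\mathrm{Id}.$$
Multiply by $A^{1/2}$ on both sides. The $s$th summand becomes the orthogonal projection onto $A^{1/2}Z_s$, and the right side becomes $\mathrm{Id}-A\preceq\mathrm{Id}$. Hence the inner product $\langle u,v\rangle=u^{\mathsf T}Av$ has the required property. $\square$
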